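# Optimality Certificates for Zeroth-Order Stochastic Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a single Gaussian distribution certifies a lower bound on the minimum of a convex function, and that an untrusted certificate of this kind can be checked to accuracy $\epsilon$ in dimension $d$ with $\tilde O(d^2/\epsilon^2)$ noisy evaluations. This is optimal up to logarithmic factors among certificates of any kind. A learner that is shown only the minimiser needs $\tilde\Omega(d^{2.5}/\epsilon^2)$ evaluations.

**Keywords:** Bandits, zeroth-order convex optimisation, certificates, surrogate losses.

## 1. Introduction

Fix a convex body $\mathcal K\subset\mathbb R^d$ with $d\ge2$ and an unknown convex loss $\mathcal L:\mathcal K\to[0,1]$ with infimum $\mathcal L_\star$. An evaluation at $x\in\mathcal K$ returns $\mathcal L(x)+\xi$. Given the past and the learner's randomness, $\xi$ has mean zero and variance at most one.

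The separation oracle of Lattimore and György (2021) rests on a surrogate that is built from a Gaussian, lies below the loss everywhere and can be estimated from such evaluations. They use it to discard half-spaces. But a function below the loss is also evidence that the loss is nowhere small, which suggests a question. Someone who has solved the problem claims that $\mathcal L_\star\ge v$. How many evaluations does a sceptic need to confirm this?

Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. An *$(\epsilon,\delta)$-verifier* receives $v$ and a certificate, evaluates the loss, and accepts or rejects. It must have two properties for every loss:

- *Completeness:* if $\mathcal L_\star\ge v$, then some certificate is accepted with probability at least $1-\delta$.
- *Soundness:* if $\mathcal L_\star\le v-\epsilon$, then every certificate is rejected with probability at least $1-\delta$.

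The loss at one point is cheap to estimate, so a verifier can also confirm that a proposed action is nearly optimal. Our contribution is to determine the cost of verification up to logarithmic factors. Below, const is a positive universal constant that may change between occurrences.

**Theorem 1** *For every $\mathcal K$ there is a non-adaptive $(\epsilon,\delta)$-verifier that uses at most*
$$\mathrm{const}\cdot\frac{d^2}{\epsilon^2}\log(d/\epsilon)^6\log(1/\delta)$$
*evaluations. Its certificate is a Gaussian distribution on $\mathbb R^d$ and one real number, encoded in $O(d^2\log(d/\epsilon))$ bits.*

**Theorem 2** *Suppose the noise is standard Gaussian and $\epsilon\le d^{-3}$. On every $\mathcal K$, any $(\epsilon,\delta)$-verifier needs at least $d^2\log(1/\delta)/(\mathrm{const}\cdot\epsilon^2)$ evaluations. This holds even with certificates of unlimited length, or interaction with a prover.*

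Finding an $\epsilon$-minimiser takes $\Omega(d^{2.5}/\epsilon^2)$ evaluations for small $\epsilon$ (Rajaraman and Han, 2026), so checking is polynomially easier than finding. The saving is lost if the only evidence offered is the minimiser.

**Theorem 3** *Let $\mathcal K=\{(x,s)\in\mathbb R^{d-1}\times\mathbb R:\|x\|\le s\le1\}$, with standard Gaussian noise, $d\ge\mathrm{const}$ and $\epsilon\le d^{-1/4}/\mathrm{const}$. Suppose a procedure accepts when $\mathcal L(\mathbf 0)=\mathcal L_\star$ and rejects when $\mathcal L(\mathbf 0)\ge\mathcal L_\star+\epsilon$, each with probability at least $3/4$. Then it needs at least $d^{2.5}/(\mathrm{const}\cdot\epsilon^2\log(d/\epsilon)^2)$ evaluations.*

The certificate can itself be produced from noisy evaluations.

**Theorem 4** *There is an algorithm using $\tilde O(d^6/\epsilon^2)$ evaluations that, with probability at least $1-\delta$, outputs a certificate meeting the completeness requirement in Theorem 1 for all $v\le\mathcal L_\star$.*

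Finally, consider a bandit learner that receives untrusted advice before choosing actions $X_1,\dots,X_n$. Its regret is $\mathbb E[\sum_{t=1}^n(\mathcal L(X_t)-\mathcal L_\star)]$.

**Theorem 5** *Suppose the noise is standard Gaussian and $1\le U\le n/2$.*

*(a) Assume some learner has regret at most $U$ for every loss. Then there is a learner with regret at most $\mathrm{const}\cdot U+\tilde O(d^2n/U)$ for every loss and all advice, and for which every loss has advice giving regret $\tilde O(d^2n/U)$.*

*(b) Assume $d\ge\mathrm{const}$ and $U\le n/(5d^3)$. If a learner has regret at most $U$ for every loss and all advice, then on some loss its regret is at least $d^2n/(\mathrm{const}\cdot U)$, whatever the advice.*

For example, on a ball and for large $n$, good advice lowers the regret to $\tilde O(\sqrt{dn})$ while the known worst-case guarantee of $\tilde O(d^{1.5}\sqrt n)$ is retained.

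**Organisation** Sections 2 and 3 cover earlier work and preliminaries. Section 4 derives the certificate from the surrogate loss, and Section 5 shows how to test it. The verifier and the proof of Theorem 1 are in Sections 6 and 7. Section 8 proves Theorems 2 and 3, and Section 9 treats computation. Theorems 4 and 5 are proved in Appendices A and B.

## 2. Related work

**Convex bandits** The surrogate of Lattimore and György (2021) is a relative of the kernel estimator of Bubeck et al. (2017). Newton methods built on it have regret $\tilde O(d^{1.5}\sqrt n)$ without constraints and on the ball (Lattimore and György, 2023; Fokkema et al., 2024). For finding an $\epsilon$-minimiser, the best bound we know is $\tilde O(d^{2+1/\sqrt2}/\epsilon^2)$, by Obozov et al. (2026). Solving the problem again at this cost was, to our knowledge, also the best available way to verify a solution.

The exploratory distributions of Bubeck and Eldan (2018) and Lattimore (2020) are close in spirit. They separate a known convex function from those with a smaller minimum, but a test based on them would need the known function as its certificate. The hard losses in Theorems 2 and 5(b) are a version of the hidden-minimiser construction of Bakhtiari et al. (2025), so the credit for those lower bounds is largely theirs. The finite-armed analogue of Theorem 5 is due to Lattimore (2015).

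**Certificates** Nemirovski et al. (2010) certify accuracy in first-order optimisation by averaging tangent planes. Our certificate is also an average of tangent planes, none of which can be observed. Bachoc et al. (2021) study Lipschitz optimisation in which an algorithm certifies its own output. Goldwasser et al. (2021) introduced the question of whether a learning outcome can be verified with less data than it takes to learn.

**Gaussian tools** The equations in Lemma 7 are the stationarity conditions of Gaussian variational inference (Opper and Archambeau, 2009). Approximating a low-degree projection by a signed mixture of noise operators is the idea behind the $K$-convexity bound of Pisier (1980). Related devices appear in property testing (Matulef et al., 2010; De et al., 2019). What we add is that one low-degree identity certifies the global minimum of a convex function, and that testing it this way has the optimal cost.

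## 3. Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $B_r$ for the ball of radius $r$ about the origin. Throughout, $Z\sim\mathcal N(\mathbf 0,I)$, and $\|h\|_k=\mathbb E[|h(Z)|^k]^{1/k}$ for a function $h$. A *quadratic* is a polynomial of degree at most two. Tildes hide powers of the logarithms of $d$, $n$, $1/\epsilon$ and $1/\delta$.

The problem is affinely invariant, so by John's theorem we assume $B_1\subset\mathcal K\subset B_d$ when $\mathcal K$ is a general body. Its gauge $\|x\|_{\mathcal K}=\inf\{s>0:x\in s\mathcal K\}$ is then convex, $1$-Lipschitz and at least $\|x\|/d$.

**Hermite expansions** We use the following standard facts (O'Donnell, 2014, Chapters 9 and 11). A function with $\|h\|_2<\infty$ has an orthogonal expansion $h=\sum_{j\ge0}h_j$ into Hermite components of degree $j$. For $|s|\le1$,
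$$P_sh(w):=\mathbb E\big[h(sw+\sqrt{1-s^2}\,Z)\big]=\sum_{j\ge0}s^jh_j(w),\tag{1}$$
with convergence in $\|\cdot\|_2$. The orthogonal projection onto quadratics is $\Pi h=h_0+h_1+h_2$. With $a=\mathbb E[h(Z)]$, $b=\mathbb E[Zh(Z)]$ and $H=\mathbb E[(ZZ^\top-I)h(Z)]$,
$$\Pi h(z)=a+\langle b,z\rangle+\tfrac12(z^\top Hz-\operatorname{tr}H),\qquad\|\Pi h\|_2^2=a^2+\|b\|^2+\tfrac12\|H\|_F^2.\tag{2}$$
For Lipschitz $h$, integration by parts gives $b=\mathbb E[\nabla h(Z)]$ and $H=\mathbb E[\nabla h(Z)Z^\top]$. By hypercontractivity, every quadratic $q$ satisfies
$$\|q\|_k\le(k-1)\|q\|_2\qquad\text{for }k\ge2.\tag{3}$$

**Constants** Let
$$\alpha=\frac\epsilon{16},\qquad\tau_0=\frac\epsilon{16d},\qquad M=(d/\epsilon)^{c_0},\qquad\Lambda=\log M,\qquad\beta=\frac{\tau_0}{256\sqrt\Lambda}.$$
The universal constant $c_0$ is chosen last. It is large enough that $\Lambda\ge8$ and that the finitely many inequalities of the form $\mathrm{const}\cdot(d\Lambda/\epsilon)^{\mathrm{const}}\le M^{1/8}$ used below all hold.

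**Extending the loss** Let $\mathcal K'=(1-\alpha)\mathcal K$. Since $\mathcal K'+B_\alpha\subset\mathcal K$, subgradients of $\mathcal L$ on $\mathcal K'$ have norm at most $1/\alpha$. Let $\bar{\mathcal L}$ be the supremum of zero and all tangent planes at points of $\mathcal K'$. It is convex and $1/\alpha$-Lipschitz on $\mathbb R^d$, and equals $\mathcal L$ on $\mathcal K'$. Define
$$\phi(x)=M(\|x\|_{\mathcal K}-1+2\alpha)_+,\qquad\ell=\bar{\mathcal L}+\phi.$$
Then $\ell$ is non-negative, convex and $2M$-Lipschitz. Because $M\ge d/\alpha$, radial projection onto $(1-2\alpha)\mathcal K$ does not increase $\ell$, and $\ell=\mathcal L$ on that set. Hence its minimum $\ell_\star$ satisfies
$$\mathcal L_\star\le\ell_\star\le\min(1,\mathcal L_\star+2\alpha).\tag{4}$$

We identify a pair $(\mu,A)$, where $A$ is an invertible matrix, with the Gaussian law of $X=\mu+AZ$. Given a pair, let
$$f(z)=\ell(\mu+Az),\qquad\varphi(z)=\phi(\mu+Az),\qquad u(z)=\bar{\mathcal L}(\mu+Az)\mathbf 1(\mu+Az\in\mathcal K').$$
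The verifier knows $\varphi$. The function $u$ takes values in $[0,1]$, and a noisy evaluation of it costs at most one evaluation of $\mathcal L$. From now on, $a$, $b$ and $H$ are the coefficients of $f$ in Eq. (2). A pair is *admissible* if $\mathbb E[\varphi(Z)]\le\sqrt M$.

**Lemma 6** *For an admissible pair:*

*(a) $\|\mu\|\le3d$ and $\|A\|\le3d$.*

*(b) $f$ is $M^2$-Lipschitz and $\|f\|_2\le M^2$.*

*(c) $\mathbb P(X\notin\mathcal K')\le\epsilon$ and $\|f-u-\varphi\|_2\le\beta/10^4$.*

**Proof** We have $\mathbb E\|X\|\le d\,\mathbb E\|X\|_{\mathcal K}\le2d$. By Jensen's inequality and symmetry, $\mathbb E\|X\|\ge\max(\|\mu\|,\sqrt{2/\pi}\,\|A\|)$, which gives (a). Part (b) follows because $\ell(\mathbf 0)\le1$ and $\ell$ is $2M$-Lipschitz.

Outside $\mathcal K'$ we have $\phi\ge M\alpha$, so $\mathbb P(X\notin\mathcal K')\le1/(\alpha\sqrt M)\le\epsilon$. Finally, $(f-u-\varphi)(Z)=\bar{\mathcal L}(X)\mathbf 1(X\notin\mathcal K')$ and $0\le\bar{\mathcal L}(x)\le1+\|x\|/\alpha$. Cauchy–Schwarz bounds the norm in (c) by $\mathrm{const}\cdot d^{3/2}\alpha^{-1}(\alpha\sqrt M)^{-1/4}\le\beta/10^4$. ■

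## 4. Outline and certificates

The surrogate of Lattimore and György (2021) is
$$g(z)=\mathbb E\left[f(Z)+\frac{f((1-\lambda)Z+\lambda z)-f(Z)}\lambda\right]\le f(z).$$
As $\lambda\to0$ it becomes the affine function $a-\operatorname{tr}H+\langle b,z\rangle$. We need this limit for translated Gaussians as well. Let $F(y)=\mathbb E[f(y+Z)]$, whose value, gradient and Hessian at the origin are $a$, $b$ and $H$. Averaging the tangent planes of $f$ at $y+Z$ shows that for all $y$ and $z$,
$$f(z)\ge F(y)-\operatorname{tr}\nabla^2F(y)+\langle\nabla F(y),z-y\rangle.\tag{5}$$

A Gaussian with $b=\mathbf 0$ has a constant limiting surrogate, and so proves that $\ell_\star\ge a-\operatorname{tr}H$. Noisy evaluations cannot confirm that $b$ vanishes exactly, however, and a tiny slope may lead to a much smaller value far away. We therefore also ask for curvature. For $\tau>0$, define the residual
$$\rho_\tau=\left(\|b\|^2+\tfrac12\|H-\tau I\|_F^2\right)^{1/2}.$$
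The next two lemmas show that the residual can be made zero, and that a small residual is enough.

**Lemma 7** *There is an admissible pair with $\rho_{\tau_0}=0$ and $a\le2$.*

**Proof** Consider $\mathbb E[\ell(\mu+AZ)]-\tau_0\log|\det A|$. The first term is non-negative and grows linearly in $\|\mu\|+\|A\|$, so the sublevel sets are compact and a minimiser exists. At the minimiser, differentiate along $(\mu+sAy,A(I+sV))$ at $s=0$. This gives $\langle b,y\rangle+\operatorname{tr}((H-\tau_0I)V)=0$ for all vectors $y$ and matrices $V$. Hence $b=\mathbf 0$ and $H=\tau_0I$. By Eq. (5), $\mathbb E[\varphi(Z)]\le a\le\ell_\star+d\tau_0\le2$. ■

**Lemma 8** *Suppose a pair is admissible, $\tau\ge\tau_0$ and $\rho_\tau\le\tau/(128\sqrt\Lambda)$. Then $\ell_\star\ge a-4d\tau$.*

**Proof** The eigenvalues of $H$ lie in $[\tau/2,3\tau/2]$. We first show that $\nabla^2F$ changes slowly, using an argument that amounts to the gradient estimate of Hamilton (1993).

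Fix a unit vector $e$. Let $k(y)$ be the second derivative along $e$ of $y\mapsto\mathbb E[f(y+Z/\sqrt2)]$. Convexity, integration by parts and Lemma 6(b) give $0\le k\le\sqrt2M^2$. Moreover,
$$\psi(y):=e^\top\nabla^2F(y)e=\mathbb E[k(y+Z/\sqrt2)],\qquad\nabla\psi(y)=\sqrt2\,\mathbb E[Zk(y+Z/\sqrt2)].$$
Since $\psi(\mathbf 0)>0$, the function $\psi$ is positive everywhere. Let $m=\nabla\psi(y)/(\sqrt2\psi(y))$, which is the mean of $Z$ under the density $k(y+Z/\sqrt2)/\psi(y)$. By Jensen's inequality,
$$\exp(\|m\|^2)\le\frac{\mathbb E[\exp(\langle m,Z\rangle)k(y+Z/\sqrt2)]}{\psi(y)}\le\frac{2M^2}{\psi(y)}\exp(\|m\|^2/2).$$
Thus $\|\nabla\log\psi\|\le2\sqrt{\log(2M^2/\psi)}$, which says that $\sqrt{\log(2M^2/\psi)}$ is $1$-Lipschitz. Its value at the origin is at most $\sqrt{3\Lambda}$. For $\|y\|\le s:=1/(8\sqrt\Lambda)$, it follows that
$$|\log\psi(y)-\log\psi(\mathbf 0)|\le2s\sqrt{3\Lambda}+s^2<\log2.$$
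Since $e$ was arbitrary, the eigenvalues of $\nabla^2F$ lie in $[\tau/4,3\tau]$ throughout $B_s$.

Now $\|b\|\le\tau s/16$, so on the boundary of $B_s$ we have $F\ge a-\tau s^2/16+\tau s^2/8>F(\mathbf 0)$. Hence $\nabla F(y)=\mathbf 0$ for some $y\in B_s$. Applying Eq. (5) at this point and using that $A$ is invertible,
$$\ell_\star=\inf f\ge F(y)-3d\tau\ge a-s\|b\|-3d\tau\ge a-4d\tau.\qquad\blacksquare$$

## 5. Spot check

It remains to test that $\Pi f$ is the round paraboloid $a+\frac{\tau_0}2(\|z\|^2-d)$. The usual estimator of $H$ from independent Gaussian samples needs about $d/\tau_0^2\approx d^3/\epsilon^2$ evaluations, even in operator norm.

We instead compare the two quadratics at one random point $W$. Quadratics that differ in $\|\cdot\|_2$ differ at $W$ with constant probability. By Eq. (1), the value $\Pi u(W)$ can be recovered from $s\mapsto P_su(W)$ by interpolation. Neither step has a cost that depends on the dimension.

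**Lemma 9** *For every integer $p\ge3$ there are explicit $s_1,\dots,s_p\in[-1/2,1/2]$ and weights $w_1,\dots,w_p$ such that $\sum_iw_i^2\le2p^4$ and, for all $h$,*
$$\Big\|\sum_{i=1}^pw_iP_{s_i}h-\Pi h\Big\|_2\le2^{-p}\sqrt{2p^5}\,\|h\|_2.$$

**Proof** For a univariate polynomial $T$, let $\mathcal D(T)=T(0)+2T'(0)+2T''(0)$. The Chebyshev polynomials satisfy
$$\mathcal D(T_k)=(1-2k^2)\cos(k\pi/2)+2k\sin(k\pi/2),$$
so $|\mathcal D(T_k)|\le2k^2$ for $k\ge1$. Put
$$x_i=\cos\frac{(2i-1)\pi}{2p},\qquad s_i=\frac{x_i}2,\qquad w_i=\frac1p\Big(1+2\sum_{k=1}^{p-1}\mathcal D(T_k)T_k(x_i)\Big).$$
The functions $1,\sqrt2T_1,\dots,\sqrt2T_{p-1}$ are orthonormal under the uniform distribution on $\{x_i\}$. Therefore $\sum_iw_iT(x_i)=\mathcal D(T)$ whenever $\deg T<p$, and
$$\sum_iw_i^2=\frac1p\Big(1+2\sum_{k=1}^{p-1}\mathcal D(T_k)^2\Big)\le2p^4.$$
Taking $T(x)=(x/2)^j$ shows that $\sum_iw_is_i^j$ is one for $j\le2$ and zero for $3\le j<p$. For $j\ge p$, its absolute value is at most $2^{-p}\sum_i|w_i|\le2^{-p}\sqrt{2p^5}$. Eq. (1) and orthogonality finish the proof. ■

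> **input:** noisy function $u:\mathbb R^d\to[0,1]$, quadratic $Q$, tolerance $\gamma\le1/2$, confidence $\delta$
>
> set $p=\lceil\mathrm{const}\cdot\log(1/\gamma)\rceil$ and $m=\lceil\mathrm{const}\cdot p^4/\gamma^2\rceil$
>
> **repeat** $\lceil\mathrm{const}\cdot\log(1/\delta)\rceil$ times:
>
> 1. sample $W\sim\mathcal N(\mathbf 0,I)$
> 2. for each $i\le p$, let $\bar Y_i$ be the average of $m$ evaluations of $u$ at points $s_iW+\sqrt{1-s_i^2}\,Z$, with a fresh $Z$ each time
> 3. raise an alarm if $|\sum_iw_i\bar Y_i-Q(W)|\ge\gamma/4$
>
> **pass** if at most a fraction $1/300$ of the repetitions raised an alarm, and otherwise **fail**

*Algorithm 1: Spot check*

**Lemma 10** *Algorithm 1 makes at most $\mathrm{const}\cdot\gamma^{-2}\log(1/\gamma)^5\log(1/\delta)$ non-adaptive evaluations, each at a point with law $\mathcal N(\mathbf 0,I)$. Furthermore:*

*(1) If $\|\Pi u-Q\|_2\le\gamma/400$, it passes with probability at least $1-\delta$.*

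*(2) If $\|\Pi u-Q\|_2\ge\gamma$, it fails with probability at least $1-\delta$.*

**Proof** The claims about the evaluations are immediate. Consider one repetition, conditionally on the earlier ones. Let $r=\Pi u-Q$ and $E=\sum_iw_i\bar Y_i-\Pi u(W)$. An alarm is raised exactly when $|r(W)+E|\ge\gamma/4$.

**Estimation error** Given $W$, the observations are uncorrelated and have variance at most two. Those in $\bar Y_i$ have mean $P_{s_i}u(W)$. By Lemma 9, suitable constants in $p$ and $m$ ensure that
$$\mathbb E[E^2]\le\frac{4p^4}m+2p^54^{-p}\le\Big(\frac\gamma{400}\Big)^2.$$

**Probability of an alarm** In case (1), $\mathbb E[(r(W)+E)^2]\le(\gamma/200)^2$, so an alarm has probability at most $1/2500$. In case (2), the Paley–Zygmund inequality and Eq. (3) give
$$\mathbb P(|r(W)|\ge\gamma/2)\ge\frac9{16}\frac{\|r\|_2^4}{\|r\|_4^4}\ge\frac1{144}.$$
Since $\mathbb P(|E|\ge\gamma/4)\le10^{-4}$, an alarm has probability at least $1/150$. Both claims now follow from Azuma's inequality. ■

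## 6. Algorithm

A certificate is a triple $(\mu,A,c)$ with $A$ invertible, where $c$ is the claimed value of $a$.

> **input:** level $v$ and certificate $(\mu,A,c)$
>
> **reject** if $\mathbb E[\varphi(Z)]>3$ or $c<v-\epsilon/4$
>
> let $Q(z)=c+\frac{\tau_0}2(\|z\|^2-d)-\Pi\varphi(z)$
>
> run Algorithm 1 with $(u,Q,\beta,\delta)$, and **accept** if and only if it passes

*Algorithm 2: Verifier*

## 7. Proof of Theorem 1

Define the *defect* of a certificate by $\Delta=((a-c)^2+\rho_{\tau_0}^2)^{1/2}$. By Eq. (2), $\Delta=\|\Pi(f-\varphi)-Q\|_2$. For an admissible pair, Lemma 6(c) therefore gives
$$\big|\,\|\Pi u-Q\|_2-\Delta\,\big|\le\beta/10^4.\tag{6}$$
Call a certificate *good* if its pair is admissible and $\Delta\le\beta/500$.

**Step 1: Short good certificates exist** Take the pair from Lemma 7 and $c=a$, so that $\Delta=0$. Round all entries to multiples of $M^{-3}$. This changes $f$ by at most $4d/M^2$ in $\|\cdot\|_2$, so the defect stays below $\beta/500$ and $\mathbb E[\varphi(Z)]\le a\le3$. The rounded $A$ is invertible, since otherwise $H$ would be singular. By Lemma 6(a), each entry takes $O(\Lambda)$ bits.

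**Step 2: Completeness** For any good certificate, Lemma 8 and Eq. (4) give
$$\mathcal L_\star\le a\le\ell_\star+\epsilon/4\le\mathcal L_\star+3\epsilon/8.\tag{7}$$
If $\mathcal L_\star\ge v$, then $\mathbb E[\varphi(Z)]\le a\le2$ and $c\ge a-\beta\ge v-\epsilon/4$, so the spot check is run. By Eq. (6), $\|\Pi u-Q\|_2\le\beta/400$. Lemma 10 shows that the verifier accepts with probability at least $1-\delta$.

**Step 3: Soundness** Suppose $\mathcal L_\star\le v-\epsilon$ and the spot check is run. Then the pair is admissible and $c\ge v-\epsilon/4$. If $\|\Pi u-Q\|_2<\beta$, then $\Delta\le2\beta$ by Eq. (6). Lemma 8 and Eq. (4) would then give
$$\mathcal L_\star\ge c-2\beta-4d\tau_0-2\alpha>v-\epsilon,$$
a contradiction. Hence $\|\Pi u-Q\|_2\ge\beta$, and the verifier rejects with probability at least $1-\delta$.

The number of evaluations follows from Lemma 10 and $\beta^{-2}=\mathrm{const}\cdot d^2\Lambda/\epsilon^2$. ■

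## 8. Lower bounds

Let $\mathbb P$ and $\mathbb P'$ be the laws of one procedure's interaction with losses $\mathcal L$ and $\mathcal L'$ under standard Gaussian noise. The divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Chapters 14 and 15) state that, for every event $G$,
$$\mathrm{KL}(\mathbb P,\mathbb P')=\frac12\mathbb E\Big[\sum_t(\mathcal L(X_t)-\mathcal L'(X_t))^2\Big],\qquad\mathbb P(G^c)+\mathbb P'(G)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.\tag{8}$$

**Lemma 11** *Let $\epsilon\le d^{-3}$ and $\mathcal L_0(x)=\epsilon(1+d\|x\|^2/2)$. For each unit vector $\theta$ there is a convex $\mathcal L_\theta:\mathcal K\to[0,1]$ with minimum zero such that, for uniformly random $\theta$ and every $x\in\mathcal K$,*
$$\mathbb E_\theta[(\mathcal L_\theta(x)-\mathcal L_0(x))^2]\le\mathrm{const}\cdot\frac\epsilon{d^2}\min(\epsilon,\mathcal L_0(x)-\epsilon).$$

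**Proof** Let $r=1+1/d$ and $D=(r-\|x-\theta\|)_+$, and define
$$\mathcal L_\theta(x)=\mathcal L_0(x)+\frac{\epsilon d}2(d^{-2}-D^2)=\epsilon d\,\big(\chi(\|x-\theta\|)+\langle x-\theta,\theta\rangle\big).$$
Here $\chi(s)=rs$ for $s\le r$ and $\chi(s)=(s^2+r^2)/2$ otherwise. Since $\chi$ is convex and increasing with $\chi(s)\ge s$, the loss $\mathcal L_\theta$ is convex with minimum zero at $\theta$. Both losses are at most $\epsilon d^3\le1$ on $B_d$.

The losses agree at the origin. For $x\ne\mathbf 0$, let $\omega=\langle x,\theta\rangle/\|x\|$ and $S=d^{-1/2}+|\omega|$. Then $\mathbb E_\theta[S^k]\le\mathrm{const}\cdot d^{-k/2}$ for $1\le k\le8$. We have
$$D\le(r^2-\|x-\theta\|^2)_+\le3/d+\omega^2,$$
so $D+1/d\le4S^2$ and $|D^2-d^{-2}|\le16S^4$. If $\|x\|\le d^{-1/2}$, then also
$$|D-1/d|\le\big|\|x-\theta\|^2-1\big|\le2\|x\|S,$$
so $|D^2-d^{-2}|\le8\|x\|S^3$. The expectation in the lemma is thus at most $\mathrm{const}\cdot\epsilon^2d^{-2}\min(1,d\|x\|^2)$. ■

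**Proof of Theorem 2** Let $v=\epsilon$, and fix a certificate or prover strategy that is accepted with probability at least $1-\delta$ under $\mathcal L_0$. Use the same one under $\mathcal L_\theta$, where it must be rejected with probability at least $1-\delta$. If the verifier makes at most $N$ evaluations, then Eq. (8) and Lemma 11 give
$$\log\frac1{4\delta}\le\mathbb E_\theta[\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)]\le\mathrm{const}\cdot\frac{N\epsilon^2}{d^2}.\qquad\blacksquare$$

**Proof of Theorem 3** We use Theorem 1.1 of Rajaraman and Han (2026), which says the following for large $d$, $\epsilon'\le d^{-1/4}/\mathrm{const}$ and standard Gaussian noise. Any learner making fewer than $d^{2.5}/(\mathrm{const}\cdot\epsilon'^2)$ evaluations has expected error at least $\epsilon'/\mathrm{const}$ on some $1$-Lipschitz convex function on the unit ball.

Suppose the procedure makes at most $N$ evaluations, where we may assume $N\le d^3/\epsilon^2$. We use it to minimise any such function $h$ in dimension $d-1$. Write $h_\star$ for its minimum. Each stage below has a fixed budget and fails with probability at most $\epsilon$.

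First subtract an estimate of $h(\mathbf 0)$, so that $|h|\le2$. For $|v|\le3$, define the convex loss
$$\mathcal L_{h,v}(x,s)=\frac12+\frac s{10}(h(x/s)-v)\in[0,1],\qquad\mathcal L_{h,v}(\mathbf 0)=\frac12.$$
One evaluation of $h$, rescaled and with independent noise added, simulates one evaluation of this loss. The origin is optimal if $v\le h_\star$, and is suboptimal by at least $\epsilon$ if $v\ge h_\star+10\epsilon$. Bisection with majority votes therefore finds $v\in[h_\star+10\epsilon,h_\star+30\epsilon]$ using $O(N\log(1/\epsilon)^2)$ evaluations.

Call a query $(x,s)$ *low* if $s>0$ and $h(x/s)<v$. The procedure must reject $\mathcal L_{h,v}$ and accept $\mathcal L_{\max(h,v),v}$. These losses differ only at low queries, and by at most $3\epsilon$.

Imagine halting the procedure just before its number of low queries exceeds $n_0=1/(144\epsilon^2)$. The two halted laws have divergence at most $1/32$, and so total variation distance at most $1/8$. Under $\mathcal L_{h,v}$, rejection with at most $n_0$ low queries thus has probability at most $3/8$. Hence a run makes more than $n_0$ low queries with probability at least $3/8$. In particular, $N>n_0$.

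Make $O(\log(1/\epsilon))$ runs, and sample $\lceil N/n_0\rceil$ queries uniformly from each. With probability at least $1-\epsilon$, one of them is low. Evaluate $h$ at each corresponding point $O(\epsilon^{-2}\log(d/\epsilon))$ times, and return the point with the smallest average.

The error is always at most two, so the expected error is $O(\epsilon)$. The total cost is $O(N\log(d/\epsilon)^2)$. The cited theorem with $\epsilon'=\mathrm{const}\cdot\epsilon$ gives the claim. ■

## 9. Computation

Suppose $\mathcal K$ is in the position described in Section 3 and its gauge can be evaluated. Algorithm 1 needs only Gaussian samples and elementary arithmetic. Algorithm 2 also needs $\mathbb E[\varphi(Z)]$ and the $O(d^2)$ coefficients of $\Pi\varphi$, which do not involve the loss.

To compute them, first reject any certificate that violates Lemma 6(a). Then $\varphi$ has polynomially bounded fourth moment, so Monte Carlo integration finds $\Pi\varphi$ to within $\beta/10^4$ in $\|\cdot\|_2$. The inequalities in Section 7 leave room for this error. The verifier thus runs in time polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$, as does the algorithm in Appendix A. We have made no attempt to keep the degree of the polynomial practical.

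## 10. Discussion

**Moderate accuracy** Theorem 2 concerns small $\epsilon$. For Lipschitz losses on a ball, the spot check determines the cost at every accuracy. The proof is in Appendix C.

**Theorem 12** *Let $\mathcal K=B_1$ and restrict to $1$-Lipschitz losses, with standard Gaussian noise, $d\ge\mathrm{const}$ and $\epsilon\le1/8$. The optimal number of evaluations for an $(\epsilon,1/8)$-verifier is $\tilde\Theta(\min(d/\epsilon^4,d^2/\epsilon^2))$.*

This is the cost of measuring one value to precision $\max(\epsilon^2/\sqrt d,\epsilon/d)$. Up to logarithms, Risteski and Li (2016) identified the same quantity as the largest adversarial error that optimisation with polynomially many queries can tolerate.

**Remaining gaps** Theorems 1 and 2 differ by a factor of $\log(d/\epsilon)^6$. The exponent in Theorem 4 is unlikely to be optimal, and we do not know whether a certificate can be produced as cheaply as a minimiser. We also do not know whether certificates with far fewer than $d^2$ bits can achieve the rate in Theorem 1.

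## Appendix A. Proof of Theorem 4

We find a good certificate by natural-gradient descent (see Khan and Rue, 2023) on
$$J_\tau(\mu,A)=(a-\ell_\star)+\tau\log\frac{(3d)^d}{|\det A|}.$$
Both terms are non-negative for admissible pairs. Let $\kappa=\beta/(1000\tau_0)$, which is of order $\Lambda^{-1/2}$. Let $r(z)=\Pi f(z)-a-\frac\tau2(\|z\|^2-d)$, so that $\|r\|_2=\rho_\tau$.

**The procedure** Start with $\mu=\mathbf 0$, $A=I/M^2$ and the value $\tau=2^k\tau_0$ that lies in $[1,2)$. In each iteration, estimate $\Pi f$ to within $\kappa\tau/4$ in $\|\cdot\|_2$. This gives estimates $\hat a$ and $\hat r$ of the same accuracy, with $\mathbb E[\hat r(Z)]=0$.

- If $\|\hat r\|_2\le\kappa\tau/2$, output $(\mu,A,\hat a)$ when $\tau=\tau_0$, and otherwise halve $\tau$.
- If $\|\hat r\|_2>\kappa\tau/2$, let $q=\hat r/\|\hat r\|_2$ and $\eta=\kappa/(Cd\Lambda^3)$, where $C$ is a large universal constant. Reweight the law of $Z$ by $R=e^{-\eta q}/\mathbb E[e^{-\eta q(Z)}]$. Since $\eta\|\nabla^2q\|<1$, the result is a Gaussian $\mathcal N(y,VV^\top)$. Replace the pair by $(\mu+Ay,AV)$.

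Assume all estimates are accurate. We show that the pair is always admissible with $J_\tau\le3d\tau\Lambda$. Initially $a\le2$, and both claims hold.

**Halving steps** Here $\rho_\tau\le\kappa\tau$, so $a-\ell_\star\le4d\tau$ by Lemma 8. For any unit vector $e$,
$$\tau/2\le e^\top He=\mathbb E[\langle Z,e\rangle\langle\nabla f(Z),e\rangle]\le2M\|Ae\|.$$
Thus $|\det A|\ge(\tau/(4M))^d$, and $J_{\tau/2}\le4d\tau+d\tau\Lambda\le3d(\tau/2)\Lambda$.

**Reweighting steps** Computing the entropy of the reweighted law gives $\log|\det V|=\mathbb E[(R-1)\|Z\|^2]/2-\mathbb E[R\log R]$. The change in $J_\tau$ is therefore
$$\mathbb E\Big[(R-1)\Big(f-\ell_\star-\frac\tau2\|Z\|^2\Big)\Big]+\tau\,\mathbb E[R\log R].\tag{9}$$
By Eq. (3),
$$\|e^{-\eta q}-1+\eta q\|_\Lambda\le\sum_{j\ge2}\frac{(\eta j\Lambda)^j}{j!}\le\mathrm{const}\cdot\eta^2\Lambda^2.$$
The normaliser of $R$ is within the same distance of one, so $\|R-1+\eta q\|_\Lambda\le\mathrm{const}\cdot\eta^2\Lambda^2$. In particular, $\|R\|_\Lambda\le\mathrm{const}$ and $\mathbb E[R\log R]\le\|R-1\|_2^2\le\mathrm{const}\cdot\eta^2$.

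Let $\Lambda'=\Lambda/(\Lambda-1)$. Interpolating between $\|f-\ell_\star\|_1\le3d\tau\Lambda$ and $\|f-\ell_\star\|_2\le M^2$ gives
$$\|f-\ell_\star\|_{\Lambda'}\le(3d\tau\Lambda)^{1-2/\Lambda}M^{4/\Lambda}\le\mathrm{const}\cdot d\tau\Lambda.$$
By Hölder's inequality, $\mathbb E[R\varphi]\le\mathbb E[Rf]\le1+\mathrm{const}\cdot d\tau\Lambda\le\sqrt M$, so the new pair is admissible. Hölder's inequality also bounds Eq. (9) by
$$-\eta\,\mathbb E[qr]+\mathrm{const}\cdot\eta^2d\tau\Lambda^3\le-\eta\kappa\tau/8,$$
where we used $\mathbb E[qr]\ge\|\hat r\|_2-\|\hat r-r\|_2\ge\kappa\tau/4$ and the choice of $C$.

This proves the invariant. Since $J_\tau\ge0$, there are $O(d^2\Lambda^5)$ iterations for each value of $\tau$. The output has defect at most $2\kappa\tau_0=\beta/500$, so it is good.

**Number of evaluations** Let $(q_j)$ be an orthonormal basis of the quadratics, and let $Y$ be a noisy evaluation of $u$ at $Z$. Then $Yq_j(Z)$ is an unbiased estimate of the $j$th coefficient of $\Pi u$, with variance at most two. There are $O(d^2)$ coefficients. Hence $O(d^2/(\kappa\tau)^2)$ samples estimate $\Pi u$ to within $\kappa\tau/100$ with probability at least $3/4$.

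Form $O(\log(M/\delta))$ such estimates, and keep one that is within $\kappa\tau/50$ of a majority. Its error is at most $3\kappa\tau/100$, except with probability $\delta/M$. Adding $\Pi\varphi$ and using Lemma 6(c) gives the required estimate of $\Pi f$.

There are fewer than $M$ iterations, so a union bound applies. Summing over $\tau$ gives $O(d^6\Lambda^6\log(M/\delta)/\epsilon^2)$ evaluations, and the procedure is stopped if it would exceed this budget. ■

## Appendix B. Proof of Theorem 5

**Part (a)** Let $\epsilon_j=2^{-j}$ and $k=\lceil\log_2(n/U)\rceil$. The advice consists of $v\in[0,1]$, an action $\hat x$, and one certificate for each accuracy $\epsilon_1,\dots,\epsilon_k$. The intended advice has $v=\mathcal L_\star$, $\mathcal L(\hat x)\le v+1/(4n)$ and good certificates.

To *give up* means to run the assumed learner for the remaining rounds, at a cost of at most $U$. Means are estimated by the median-of-means method. Every estimate and test has failure probability at most $1/(8n^3)$. Failures then contribute $O(1)$ to the regret, so we ignore them.

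Stages $j=1,\dots,k$ are run in order. At the start of stage $j$ we know that $\mathcal L_\star\ge v-\epsilon_{j-1}$, which is trivial for $j=1$. Let $m=\mathbb E[u(Z)]$ for the $j$th certificate, and proceed as follows.

1. Give up if $\mathbb E[\varphi(Z)]>3$.
2. For $i=1,\dots,j$, estimate $m$ to within $\epsilon_i/2$. Give up if the estimate exceeds $v+\epsilon_i$.
3. Run Algorithm 2 at level $v$ and accuracy $\epsilon_j$. Give up if it rejects.

No round is used when a sampled point falls outside $\mathcal K'$. By Lemma 6(c), evaluating $u$ at a standard Gaussian point has expected regret at most $m-\mathcal L_\star+\epsilon_j$. The preceding checks make this $O(\epsilon_i)$ during the $i$th estimate and $O(\epsilon_j)$ during the verification. Stage $j$ therefore costs $\tilde O(d^2/\epsilon_j)$, and all stages together cost $\tilde O(d^2n/U)$.

After stage $k$, apply step 2 with $j=k$ and $m=\mathcal L(\hat x)$, at a cost of $\tilde O(1/\epsilon_k)$. Then play $\hat x$ until the end. If this phase is reached, then $\mathcal L(\hat x)-\mathcal L_\star=O(\epsilon_k)$, so it costs $O(U)$.

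With the intended advice, Eq. (7) gives $m\le a\le v+\epsilon_j/2$ in stage $j$, and also $\mathcal L(\hat x)\le v+\epsilon_k/2$. The learner never gives up, and the last phase costs at most one.

**Part (b)** Apply Lemma 11 with $\epsilon=5U/n$. Fix any advice, and let $\mathfrak R$ be the resulting regret on $\mathcal L_0$. By Eq. (8),
$$\mathbb E_\theta[\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)]\le\mathrm{const}\cdot\epsilon\mathfrak R/d^2.$$
For large $d$, Lemma 11 and Markov's inequality show that each fixed $x$ has $\mathcal L_\theta(x)\ge\epsilon/2$ with probability at least $3/4$ over $\theta$.

Suppose the average divergence is at most $1/8$. By Pinsker's inequality, there is then a $\theta$ for which $\mathcal L_\theta(X_t)\ge\epsilon/2$ in at least $n/2$ rounds in expectation under $\mathbb P_\theta$. The regret on this loss is at least $n\epsilon/4>U$, a contradiction. Hence $\mathfrak R\ge d^2/(\mathrm{const}\cdot\epsilon)$. ■

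## Appendix C. Proof of Theorem 12

**Upper bound** Given Theorem 1, it suffices to achieve $\tilde O(d/\epsilon^4)$. Extend $\mathcal L$ to a $1$-Lipschitz convex function on $\mathbb R^d$. Let $\sigma=\alpha/(\sqrt d+\sqrt{2\Lambda})$ and $G(y)=\mathbb E[\mathcal L(y+\sigma Z)]$, so that $\mathcal L\le G\le\mathcal L+\alpha$.

For $\mu\in B_{1-\alpha}$, redefine $f(z)=\mathcal L(\mu+\sigma z)$ and $u(z)=f(z)\mathbf 1(\mu+\sigma z\in B_1)$. By Gaussian concentration, $\mathbb P(\mu+\sigma Z\notin B_1)\le1/M$. Hence $\|f-u\|_2\le\mathrm{const}\cdot M^{-1/4}\le\alpha\sigma/800$.

The certificate is $\mu$ and a quadratic $Q$. Write $b'=\mathbb E[ZQ(Z)]$. The verifier rejects unless $\mathbb E[Q(Z)]\ge v$ and $\langle b',y-\mu\rangle\ge0$ for all $y\in B_{1-\alpha}$. It then runs Algorithm 1 with $\gamma=\alpha\sigma/2$.

For completeness, let $\mu$ minimise $G$ on $B_{1-\alpha}$ and take $Q=\Pi f$. Then $\mathbb E[Q(Z)]=G(\mu)\ge v$ and $b'=\sigma\nabla G(\mu)$, so both conditions hold and Lemma 10(1) applies.

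For soundness, suppose both conditions hold and $\|\Pi u-Q\|_2<\gamma$. Then $\|\Pi f-Q\|_2\le\alpha\sigma$, so $G(\mu)\ge v-\alpha$ and $\|\nabla G(\mu)-b'/\sigma\|\le\alpha$. Convexity gives $G\ge v-3\alpha$ on $B_{1-\alpha}$, and thus $\mathcal L_\star\ge v-5\alpha>v-\epsilon$. So whenever $\mathcal L_\star\le v-\epsilon$ and the spot check is run, Lemma 10(2) applies. The cost is $\tilde O(\gamma^{-2})=\tilde O(d/\epsilon^4)$.

**Lower bound** We hide a linear function, in the manner of Risteski and Li (2016). Let $r=\max(4\epsilon,\sqrt{32\log(d)/d})\le1/2$ and $q(x)=(\|x\|-r)_+$. For a unit vector $\theta$, let
$$h_\theta(x)=\max\{\langle y,x\rangle:\|y\|\le1,\ \langle y,\theta\rangle\le r/2\},\qquad q_\theta(x)=\max(h_\theta(x)-r,\,-r\langle\theta,x\rangle).$$
Both $q$ and $q_\theta$ are convex, $1$-Lipschitz and bounded by one in absolute value on $B_1$. Also $q\ge0$, while $q_\theta(\theta)=-r/2$.

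Fix $x\in B_1$ and let $\theta$ be uniform. Except with probability $2e^{-dr^2/8}\le2d^{-4}$, we have $|\langle x,\theta\rangle|\le r\|x\|/2$, and then $h_\theta(x)=\|x\|$. In that case $q_\theta(x)=q(x)$ if $\|x\|\ge2r$, and $|q_\theta(x)-q(x)|\le r|\langle\theta,x\rangle|$ otherwise. Therefore
$$\mathbb E_\theta[(q_\theta(x)-q(x))^2]\le4r^4/d+8d^{-4}\le5r^4/d.$$
Repeat the proof of Theorem 2 with $v=1/2$ and the losses $1/2+2\epsilon q/r$ and $1/2+2\epsilon q_\theta/r$. This gives
$$N\ge\frac d{\mathrm{const}\cdot\epsilon^2r^2}\ge\frac1{\mathrm{const}}\min\Big(\frac d{\epsilon^4},\frac{d^2}{\epsilon^2\log d}\Big).\qquad\blacksquare$$
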